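# For which graphs is the two stage stochastic forest system TDI?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two stage stochastic maximum weight forest problem, the edges of a graph are partitioned into first stage edges, chosen once, and second stage edges, chosen separately in each of $K$ scenarios. The natural system of rank inequalities is totally dual integral (TDI) for $K=2$, and Letournel, Lisser and Schulz gave a graph on which this fails for $K=3$. We determine all the graphs on which it fails. For every $K\ge3$, the system is TDI if and only if its polytope is integral, and if and only if the partitioned graph has none of four explicit six-edge configurations as a minor. In particular, integrality for three scenarios implies total dual integrality for any number of scenarios, and the answer does not change when the two stages are exchanged. The graphs without these minors can be recognized in polynomial time, and on them the problem is polynomially solvable for any explicit list of scenarios.

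## 1 Introduction, notation and generalities

### 1.1 Introduction

Let $G=(V,E)$ be a graph, possibly with loops and parallel edges, and let $r(S)$ be the largest size of a forest contained in $S\subseteq E$. The edges are partitioned into a first stage $X$ and a second stage $Y$. The first stage has a weight vector $c$. Each scenario $k\in\Omega=\{1,\dots,K\}$ has a weight vector $w^k$ on $Y$, into which we absorb its probability. The two stage stochastic maximum weight forest problem is to maximize

$$c\cdot x+\sum_{k\in\Omega}w^k\cdot z^k \tag{1}$$

over the integer solutions of

$$x(S\cap X)+z^k(S\cap Y)\le r(S)\quad(S\subseteq E,\ k\in\Omega),\qquad x\ge0,\quad z^1,\dots,z^K\ge0. \tag{2}$$

We write $P_K(G)$ for the polytope defined by (2). The system is TDI if, for all integer weights, the dual linear program has an integer optimal solution. In that case $P_K(G)$ is integral [13].

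The main theorem of Letournel, Lisser and Schulz [10] states that (2) is TDI when $K=2$. They also treat $|X|=1$ for every $K$, and they give a nine-edge graph for which $P_3(G)$ is not integral. We settle all the remaining cases.

Minors are obtained by deleting and contracting edges of either stage and removing isolated vertices. The remaining edges keep their stage. A *claw* consists of three edges joining one vertex to three others. The four *obstructions* are:

- $O_1$: the graph $K_4$, where $X$ is a claw and $Y$ is a triangle;
- $O_2$: the graph $K_4$, where $X$ is a triangle and $Y$ is a claw;
- $O_3$: a triangle with doubled sides, where each side has one edge of each stage;
- $O_4$: the graph $K_{2,3}$, where each of the three paths between the vertices of degree three has one edge of each stage, in either order.

We call $G$ *clean* if no obstruction is a minor of $G$.

**Theorem 1.1.** *Let $G$ be a graph with edge partition $X\cup Y$, and let $K\ge3$. The following are equivalent:*

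1. *the system (2) is TDI;*
2. *the polytope $P_K(G)$ is integral;*
3. *$G$ is clean.*

The third condition does not depend on $K$, and it is symmetric in $X$ and $Y$.

**Corollary 1.2.** *One can decide in polynomial time whether $G$ is clean. On clean graphs with rational weights, the problem is solvable in polynomial time, with the list of scenarios as part of the input.*

Earlier work on this problem is mostly about formulations and approximation. Adasme, Andrade, Letournel and Lisser [1] give a compact formulation and solution methods. In the variant where every edge is available in both stages, Escoffier, Gourvès, Monnot and Spanjaard [5] obtain the ratio $K/(2K-1)$. Zhou, Gu, Du and Sun [18] improve it to $K/(2K-2)$, for $K\ge2$ and all matroids. They also solve two scenarios by matroid intersection, and show that three scenarios admit no approximation scheme on graphs unless P = NP. On the polyhedral side, Kong, Schaefer and Ahmed [8] study when the whole matrix of a stochastic program is totally unimodular. We know of no earlier characterization of the graphs for which (2) is integral or TDI.

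Several ingredients of the proof come from elsewhere. Splitting the first stage weights among the scenarios is the method of [10], and it is close to Frank's weight splitting [6]. We need integer splits, which we obtain for two scenarios from Edmonds' intersection theorem [4]. We transport them across 2-sums with Frank's sandwich theorem [7]. The forest identities of Section 2 are consequences of the all minors matrix tree theorem [3], of the kind studied in [17].

Section 2 collects the deterministic tools. Section 3 expresses total dual integrality by integer splits. Section 4 constructs such splits, for any number of scenarios, on certain basic graphs. Section 5 shows that all clean graphs are built from these. Section 6 treats the obstructions and completes the proof.

### 1.2 Notation

A *basis* is a maximal forest, $\chi_S$ is the incidence vector of $S$, and $u(S)=\sum_{j\in S}u_j$. We omit braces around small sets. An *$X$-path* is a path whose edges are all in $X$, and $V(Y)$ is the set of ends of edges of $Y$.

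A *block* is a graph whose cycle matroid is connected. A 3-connected graph is simple and has at least four vertices.

Let $G_1,G_2$ be blocks with at least two edges that share only an edge $g$ and its ends. Their *2-sum* is $(G_1\cup G_2)-g$. Its bases are the sets $(B_1\cup B_2)-g$, where $B_i$ is a basis of $G_i$ and $g$ lies in exactly one of $B_1,B_2$.

A function $\varphi:2^\Omega\to\mathbb Z\cup\{-\infty\}$ is *supermodular* if $\varphi(U)+\varphi(U')\le\varphi(U\cap U')+\varphi(U\cup U')$ for all $U,U'$.

## 2 Deterministic case and exchanges between forests

### 2.1 The greedy algorithm

We use three standard facts [14].

**(F1)** A maximum weight basis remains maximum when a nondecreasing function is applied to all the weights.

**(F2)** For integer weights $u\ge0$, there are integers $y_S\ge0$ such that $\sum_{S\ni j}y_S\ge u_j$ for all $j$, and $\sum_Sr(S)y_S$ is the maximum weight of a basis.

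**(F3)** If $B,B'$ are bases and $j\in B\setminus B'$, there is $j'\in B'\setminus B$ such that $B-j+j'$ and $B'-j'+j$ are bases.

### 2.2 Forests with four terminals

**Definition 2.1.** A *zigzag* is a graph $N$ with a path $0,1,2,3$, with edges $p=01$, $e=12$, $q=23$, such that $H=N-\{p,e,q\}$ is connected and does not contain two vertex-disjoint paths, one from $0$ to $3$ and one from $1$ to $2$.

Consider the forests $F$ of $H$ such that every component of $(V(N),F)$ contains one of $0,1,2,3$. The *type* of $F$ is the partition that it induces on these four vertices. The type $03|12$ does not occur. Attach a variable $t_j$ to each edge of $H$, put $t^F=\prod_{j\in F}t_j$, and let $\langle\pi\rangle$ be the sum of $t^F$ over the forests of type $\pi$.

**Lemma 2.2.** *In a zigzag, with $\mathsf u=\langle02|13\rangle$ and $\mathsf v=\langle03|1|2\rangle$,*

$$\begin{aligned}
\langle1|023\rangle\langle2|013\rangle&=\mathsf v\langle0123\rangle+\mathsf u\langle01|23\rangle,\\
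\langle1|023\rangle\langle0|2|13\rangle&=\mathsf v\langle0|123\rangle+\mathsf u\langle0|1|23\rangle+\mathsf{uv},\\
\langle02|1|3\rangle\langle2|013\rangle&=\mathsf v\langle3|012\rangle+\mathsf u\langle01|2|3\rangle+\mathsf{uv},\\
\langle02|1|3\rangle\langle0|2|13\rangle&=\mathsf v\langle0|3|12\rangle+\mathsf u\langle0|1|2|3\rangle.
\end{aligned}$$

*Proof.* Orient $N$ so that $p,e,q$ go from $\{0,2\}$ to $\{1,3\}$. Let $D$ be the incidence matrix with one row removed, and let $d_j$ be its columns. For positive $t$, put

$$L=\sum_{j\in E(H)}t_jd_jd_j^{\mathsf T},\qquad\Delta=\det L=\langle0123\rangle,\qquad\Gamma_{ij}=d_i^{\mathsf T}L^{-1}d_j\quad(i,j\in\{p,e,q\}).$$

Let $I,J$ be ordered subsets of $\{p,e,q\}$ of equal size. Computing the coefficient of $s^{|I|}$ in $\det(L+sD_JD_I^{\mathsf T})$ by the Cauchy–Binet formula gives

$$\Delta\det\Gamma[I,J]=\sum_Ft^F\det(D_F,D_I)\det(D_F,D_J). \tag{3}$$

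The nonzero terms are those for which $F\cup I$ and $F\cup J$ are spanning trees.

For singletons, (3) says that $\Delta\Gamma=\sum_\pi\langle\pi\rangle s_\pi s_\pi^{\mathsf T}$, summed over the types with two parts. In the coordinates $(p,e,q)$, the vectors $s_\pi$ for $0|123$, $01|23$, $3|012$ are the three unit vectors. Those for $1|023$, $2|013$, $02|13$ are $(1,1,0)$, $(0,1,1)$, $(1,1,1)$. Hence

$$\Delta^2(\Gamma_{pe}\Gamma_{eq}-\Gamma_{pq}\Gamma_{ee})=\langle1|023\rangle\langle2|013\rangle-\mathsf u\langle01|23\rangle.$$

For $I=(p,e)$ and $J=(e,q)$, only the type $03|1|2$ contributes to (3). For such a forest, $d_p-d_e+d_q$ lies in the span of $D_F$, so the two determinants are equal. Thus

$$\Delta(\Gamma_{pe}\Gamma_{eq}-\Gamma_{pq}\Gamma_{ee})=\mathsf v, \tag{4}$$

and the first identity follows.

Now add to $H$ two edges $01$ and $23$, with variables $a$ and $b$. The result is again a zigzag, and $\mathsf u,\mathsf v$ do not change. Its first identity reads

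$$\begin{aligned}
&\big(\langle1|023\rangle+b(\langle02|1|3\rangle+\mathsf v)\big)\big(\langle2|013\rangle+a(\langle0|2|13\rangle+\mathsf v)\big)\\
&=\mathsf v\Big(\langle0123\rangle+a(\langle0|123\rangle+\langle1|023\rangle+\mathsf u)+b(\langle3|012\rangle+\langle2|013\rangle+\mathsf u)\\
&\qquad\quad+ab(\langle0|3|12\rangle+\langle02|1|3\rangle+\langle0|2|13\rangle+\mathsf v)\Big)\\
&\quad+\mathsf u\big(\langle01|23\rangle+a\langle0|1|23\rangle+b\langle01|2|3\rangle+ab\langle0|1|2|3\rangle\big).
\end{aligned}$$

The coefficients of $a$, $b$ and $ab$ give the other three identities. □

**Lemma 2.3.** *In a zigzag, give real weights $u_j$ to the edges of $H$. For $I\subseteq\{p,e,q\}$, let $m(I)$ be the maximum weight of a set $F\subseteq E(H)$ such that $F\cup I$ is a spanning tree. Then*

$$m(p)+m(eq)\le m(e)+m(pq),\qquad m(q)+m(pe)\le m(e)+m(pq).$$

*Proof.* The matrix $\Gamma$ is positive definite, and $0\le\Gamma_{pq}\Gamma_{ee}\le\Gamma_{pe}\Gamma_{eq}$ by (4). Squaring and using $\Gamma_{pe}^2\le\Gamma_{pp}\Gamma_{ee}$ gives $\Gamma_{ee}\Gamma_{pq}^2\le\Gamma_{pp}\Gamma_{eq}^2$. Equivalently,

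$$\Gamma_{pp}\det\Gamma[eq,eq]\le\Gamma_{ee}\det\Gamma[pq,pq].$$

Multiply by $\Delta^2$, apply (3), substitute $t_j=s^{u_j}$ and let $s\to\infty$. The leading exponents give the first inequality. The second follows by reversing the path. □

## 3 Two stage stochastic problem

### 3.1 Dual formulation and integer splits

The dual of the linear relaxation is

$$\min\Big\{\sum_{k,S}r(S)y_{S,k}:\ \sum_k\sum_{S\ni j}y_{S,k}\ge c_j\ (j\in X),\ \ \sum_{S\ni j}y_{S,k}\ge w^k_j\ (j\in Y,\,k\in\Omega),\ \ y\ge0\Big\}. \tag{5}$$

A *policy* is a list of bases $B^1,\dots,B^K$ that have the same intersection with $X$. Its value is given by (1).

**Definition 3.1.** The graph $G$ is *$K$-splittable* if, for all integer weights, there are a policy $(B^k)$ and integer vectors $c^k$ with $\sum_kc^k=c$ such that each $B^k$ is a maximum weight basis for $(c^k,w^k)$. It is *splittable* if this holds for all $K$.

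The policy in this definition is optimal. The same split then works for every optimal policy, because the value of a policy is the sum of the weights of its bases.

**Lemma 3.2.** *The system (2) is TDI if and only if $G$ is $K$-splittable.*

*Proof.* Suppose that $G$ is $K$-splittable. Replacing negative weights by zero does not change (5), so assume $c,w^k\ge0$. Choose the split to minimize the total absolute value of its negative entries.

Suppose that $Z=\{j:c^k_j<0\}$ is nonempty for some $k$. Since $c\ge0$, some $c^l$ is positive on an element of $Z$. By (F1), $B^k$ is a maximum basis both for $(c^k+\chi_Z,w^k)$ and for $-\chi_Z$. Since $B^l\cap Z=B^k\cap Z$, the basis $B^l$ is also maximum for $-\chi_Z$, and hence for $(c^l-\chi_Z,w^l)$. Moving $\chi_Z$ from $c^l$ to $c^k$ contradicts our choice.

So all $c^k$ are nonnegative. Applying (F2) in each scenario gives an integer solution of (5) whose value is that of the policy.

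Conversely, suppose that (2) is TDI. Add a large integer $M$ to every entry of every $w^k$, and add $KM$ to every entry of $c$. For these weights, an integer optimum of the relaxation exists and is a policy $(B^k)$. Let $y$ be an integer dual optimum. Put $c^k_j=\sum_{S\ni j}y_{S,k}$, and decrease $c^1$ until the vectors $c^k$ sum to the first stage weights.

In scenario $k$, every basis has weight at most $\sum_Sr(S)y_{S,k}$. These bounds sum to the value of the policy, so each $B^k$ attains its bound. Subtracting $M$ from all the weights in each scenario gives the required split. □

**Lemma 3.3** (see [4, 10]). *Every graph is 2-splittable.*

*Proof.* Take two copies $Y^1,Y^2$ of $Y$. For $k=1,2$, consider the cycle matroid on $X\cup Y^k$, with the other copy of $Y$ added as coloops. By Edmonds' theorem [4], the rank inequalities of two matroids, together with nonnegativity, form a TDI system. This system contains (2). Each of its other inequalities follows from a sum of inequalities of (2) with the same left side. Hence (2) is TDI. □

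### 3.2 Reduction to weights zero and one

A *trace* is a set $B\cap X$, where $B$ is a basis. For a trace $A$, put

$$f_w(A)=\max\{w(B\cap Y):B\text{ a basis},\ B\cap X=A\},\qquad r_T(A)=r(A\cup T)-|A|\quad(T\subseteq Y).$$

Then $r_T=f_{\chi_T}$. The functions $r_\emptyset=0$ and $r_Y=r(E)-|A|$ are affine in $\chi_A$.

Say that a nonempty list $h_1,\dots,h_n$ of functions on traces *splits* if the following holds. For every integer $c$ and every maximizer $A$ of $c+\sum h_k$, there are integer vectors $c^k$ with sum $c$ such that $A$ maximizes each $c^k+h_k$. As above, it suffices to check one maximizer for each $c$. The graph is splittable exactly when all lists of functions $f_w$, with $w$ integer, split.

A list that splits still does so after any of these operations:

- adding an integer affine function to a member;
- appending the zero function;
- replacing two members by their sum.

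For integer $w$ with least entry $w_0$, the greedy algorithm gives

$$f_w=w_0r_Y+\sum_{s>w_0}r_{\{j:\,w_j\ge s\}},$$

where $s$ runs over integers. So **$G$ is splittable as soon as every list of functions $r_T$ splits**, and the sets $T=\emptyset,Y$ can be ignored.

**Lemma 3.4.** *A list of functions $r_T$ splits if its sets $T$ lie in the union of two chains under inclusion.*

*Proof.* Divide the list into two chains, appending $r_\emptyset$ to an empty one. For a chain $T_1\supseteq\dots\supseteq T_n$ we have $\sum_sr_{T_s}=f_w$, where $w=\sum_s\chi_{T_s}$. Lemma 3.3 splits $c$ between the two sums. It remains to divide the share $c'$ of one chain among its members.

For $n\ge2$, define on the integers

$$\theta_1(a)=\min(a,1),\qquad\theta_s(a)=\mathbf 1[a\ge s]\quad(1<s<n),\qquad\theta_n(a)=\max(a-n+1,0).$$

These functions are nondecreasing, their sum is the identity, and $\theta_s\circ w=\chi_{T_s}$. By (F1), the vectors $\theta_s\circ c'$ are suitable shares. □

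### 3.3 Splits and 2-sums

**Lemma 3.5.** *Let $G$ be the 2-sum of $G'$ and $Q$ along $g$, where all edges of $Q-g$ are in the same stage. Put $g$ in that stage in $G'$. If $G'$ is splittable, then so is $G$.*

*Proof.* A basis of $G$ arises from a basis of $G'$ by inserting a basis of $Q-g$ if $g$ is used, and a basis of $Q/g$ otherwise. For weights $u$ on $Q-g$, let $\delta(u)$ be the maximum basis weight in $Q-g$ minus that in $Q/g$. The two ranks differ by one, so $\delta(u+a\mathbf 1)=\delta(u)+a$.

If $g\in Y$, give it the weight $\delta(w^k)$ in scenario $k$, and use a split for $G'$.

If $g\in X$, give it the weight $c_g=\delta(c)$ and take a split for $G'$. On the edges of $Q-g$, put $c^1=c+(c^1_g-c_g)\mathbf 1$, and $c^k=c^k_g\mathbf 1$ for $k\ge2$. These vectors sum to $c$, and $\delta(c^k)=c^k_g$. A $c$-maximum basis of $Q-g$, or of $Q/g$, is maximum for all of them. It therefore completes the policy in all scenarios at once. □

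Fix integer weights on all edges except $g$, and treat $g$ as a second stage edge of weight zero. The *value function at $g$* assigns to $U\subseteq\Omega$ the best value of a policy that uses $g$ exactly in the scenarios of $U$. Its value is $-\infty$ if there is no such policy.

**Lemma 3.6.** *Let $G$ be the 2-sum of $G_1$ and $G_2$ along $g$. Suppose that $G_1$ and $G_2$ are splittable with $g\in Y$, and that their value functions at $g$ are always supermodular. Then $G$ is splittable.*

*Proof.* Let $\varphi_1$ be the value function of $G_1$, and let $\varphi_2(U)$ be that of $G_2$ at $\Omega\setminus U$. Both are supermodular. The optimum for $G$ is $\mu=\max(\varphi_1+\varphi_2)$, attained at some $U^*$.

Replace $\varphi_i(U)$ by $\max_{U'}\big(\varphi_i(U')-M|U\triangle U'|\big)$ for a large integer $M$. This makes both functions finite without changing their finite values or $\mu$. They stay supermodular, since $|U\triangle U'|$ is submodular in the pair $(U,U')$.

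Frank's sandwich theorem [7] states that an integer supermodular function lying below an integer submodular function is separated from it by an integer modular function. Apply it to $\varphi_1\le\mu-\varphi_2$. Since equality holds at $U^*$, we obtain $s\in\mathbb Z^\Omega$ such that $U^*$ maximizes both $\varphi_1(U)+s(U)$ and $\varphi_2(U)+s(\Omega\setminus U)$.

Give $g$ the weight $s_k$ in scenario $k$, in both graphs. The two policies that realize $\varphi_1(U^*)$ and $\varphi_2(U^*)$ are now optimal, so each has an integer split. Combine the two splits. In scenario $k$, the weight of any basis of $G$ is the sum of the weights of its two constituent bases, minus $s_k$. Hence each combined basis is maximum. □

## 4 Splittable graphs for any number of scenarios

### 4.1 The case of few edges in one stage

**Theorem 4.1.** *If $|X|\le1$ or $|Y|\le2$, then $G$ is splittable.*

*Proof.* If $|X|\le1$, which is the case treated in [10], every integer function on traces is affine. If $|Y|\le2$, two chains cover all subsets of $Y$, and Lemma 3.4 applies. □

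### 4.2 The case of a zigzag

**Theorem 4.2.** *A zigzag with $Y=\{p,e,q\}$ and $X=E(H)$ is splittable.*

*Proof.* The traces are the forests considered in Section 2.2. Put

$$R=r_Y,\qquad\xi=r_{pe}+r_{eq}-R-1,\qquad\eta=r_p+r_q-R.$$

These functions depend only on the type, and $R$ is its number of parts minus one. The values are:

$$\begin{array}{c|c|r|r||c|c|r|r}
\text{type}&r_p,r_{pe},r_q,r_{eq}&\xi&\eta&\text{type}&r_p,r_{pe},r_q,r_{eq}&\xi&\eta\\\hline
0123&0,0,0,0&-1&0&01|23&0,1,0,1&0&-1\\
0|123&1,1,0,0&-1&0&0|1|23&1,2,0,1&0&-1\\
3|012&0,0,1,1&-1&0&01|2|3&0,1,1,2&0&-1\\
0|3|12&1,1,1,1&-1&0&0|1|2|3&1,2,1,2&0&-1\\
03|1|2&1,2,1,2&1&0&02|13&1,1,1,1&0&1\\
1|023&1,1,0,1&0&0&2|013&0,1,1,1&0&0\\
02|1|3&1,1,1,2&0&0&0|2|13&1,2,1,1&0&0
\end{array}$$

For every type, $r_e=1+\min(0,\xi)$ and $r_{pq}=R+\min(0,\eta)$.

Take a list with $\lambda_T$ copies of $r_T$, for $\emptyset\ne T\ne Y$, and an integer $c$. Let $\Phi=c+\sum_T\lambda_Tr_T$ and $\mu=\max\Phi$. Let $\Phi_0$ be obtained from $\Phi$ by replacing $r_e$ with $1$ and $r_{pq}$ with $R$. Thus

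$$\Phi=\Phi_0+\lambda_e\min(0,\xi)+\lambda_{pq}\min(0,\eta).$$

We claim that

$$\Phi_0(A)+\Phi_0(A')\le2\mu \tag{6}$$

whenever $\xi(A)=1$ and $\xi(A')=-1$, and whenever $\eta(A)=1$ and $\eta(A')=-1$.

In each of these eight cases, the monomial $t^At^{A'}$ occurs on the right side of an identity of Lemma 2.2. All coefficients are nonnegative, so it also occurs on the left side. This gives traces $A_1,A_2$, of the two types on that side, with $\chi_{A_1}+\chi_{A_2}=\chi_A+\chi_{A'}$. The affine functions $c$ and $R$ have the same sum on the two pairs. By the table, so do $r_p,r_{pe},r_q,r_{eq}$. Since $\xi$ and $\eta$ vanish on $A_1$ and $A_2$, the left side of (6) equals $\Phi(A_1)+\Phi(A_2)$. This proves the claim.

Let $a$ be the least nonnegative integer such that $\Phi_0-a\le\mu$ on all traces with $\xi=-1$. Define $b$ in the same way with $\eta$. Then $a\le\lambda_e$ and $b\le\lambda_{pq}$. At most one of $\xi,\eta$ is nonzero on any trace, and $\Phi_0=\Phi$ where neither is negative. Together with (6), this gives

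$$\Phi_0+a\xi+b\eta\le\mu\quad\text{on all traces}. \tag{7}$$

Now replace $a$ copies of $r_e$ by $1+\xi=r_{pe}+r_{eq}-R$, and the other copies by $1$. Replace $b$ copies of $r_{pq}$ by $R+\eta=r_p+r_q$, and the other copies by $R$. The new list splits, by Lemma 3.4 for the chains $p\subset pe$ and $q\subset eq$ and the operations of Section 3.2.

Each new function is an upper bound for the one it replaces. By (7), a maximizer $A^*$ of $\Phi$ also maximizes the new objective, and all these bounds are tight at $A^*$. A split for the new list at $A^*$ is therefore a split for the original list. □

### 4.3 The case of the exceptional wheel

Let $W^*$ be the graph on $\{0,1,2,3,4\}$ with

$$Y:\ y_1=01,\ y_2=12,\ y_3=23,\ y_4=34,\qquad X:\ \alpha=03,\ \beta=02,\ \gamma=24,\ \delta=14.$$

It is a wheel with hub $2$. A quarter turn exchanges its stages.

**Theorem 4.3.** *The graph $W^*$ is splittable.*

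*Proof.* Both stages are spanning trees, so every $A\subseteq X$ is a trace. Use $\alpha,\beta,\gamma,\delta$ also for the coordinates of $x=\chi_A$. Let $\sigma$ be their sum, and write $a^+=\max(a,0)$. Then $r_T=|T|-\nu_T$, where $\nu_T(A)$ is the nullity of $A$ in $W^*/T$:

$$\begin{array}{c|l||c|l}
T&\nu_T&T&\nu_T\\\hline
y_1&(\beta+\gamma+\delta-2)^+&y_4&(\alpha+\beta+\gamma-2)^+\\
y_2&(\gamma+\delta-1)^+&y_3&(\alpha+\beta-1)^+\\
y_1y_2&\beta+(\gamma+\delta-1)^+&y_3y_4&\gamma+(\alpha+\beta-1)^+\\
y_1y_3&\max(0,\alpha+\beta-1,\sigma-2)&y_2y_4&\max(0,\gamma+\delta-1,\sigma-2)\\
y_1y_4&\max(0,\alpha+\delta-1,\sigma-2)&y_2y_3&(\alpha+\beta-1)^++(\gamma+\delta-1)^+\\
y_1y_2y_3&\alpha+\beta+(\gamma+\delta-1)^+&y_2y_3y_4&\gamma+\delta+(\alpha+\beta-1)^+\\
y_1y_3y_4&\gamma+(\alpha+\beta+\delta-1)^+&y_1y_2y_4&\beta+(\alpha+\gamma+\delta-1)^+
\end{array}$$

It therefore suffices to split a list $-h_1,\dots,-h_n$, where each

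$$h_k(x)=\max_{S\in\mathcal C_k}\big(x(S)-b_S\big)$$

is one of the maxima in the table. Here $\mathcal C_k$ is a chain of two or three sets containing $\emptyset$, and $b_\emptyset=0$. Consider the linear program

$$\max\Big\{c\cdot x-\sum_k\tau_k:\ x(S)-\tau_k\le b_S\ (S\in\mathcal C_k,\ 1\le k\le n),\ \ 0\le x\le1\Big\}. \tag{8}$$

Suppose that (8) and its dual have integer optima, with $x=\chi_A$. For each $k$, the multipliers of the rows containing $\tau_k$ sum to one. They therefore select one set $S_k$ that is tight at $A$, and $A$ maximizes $\chi_{S_k}-h_k$. By complementary slackness, $A$ also maximizes the linear function $c-\sum_k\chi_{S_k}$. Taking $c^k=\chi_{S_k}$ and adding this remainder to $c^1$ gives a split.

To find such optima, perturb (8). Replace $b_{\alpha\beta\gamma}$ and $b_{\beta\gamma\delta}$ by $2+\varepsilon$, and replace $b_{\alpha\beta\delta}$ and $b_{\alpha\gamma\delta}$ by $1-\varepsilon$. Some basis matrix is primal and dual feasible along a sequence $\varepsilon\downarrow0$, and hence also at $\varepsilon=0$. It suffices to show that its determinant is $\pm1$.

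Fix one $\varepsilon>0$ of the sequence and the corresponding solution $(x,\tau)$. Call $S'\setminus S$ a *difference* if $S\subset S'$ are both tight in the same chain $\mathcal C_k$. There are three cases.

- If $\sigma>2$, every triple has sum greater than $1$, and $\emptyset$ is not tight in any chain containing $X$. So $\alpha\beta\delta$, $\alpha\gamma\delta$ and $\alpha\delta$ are not differences. All differences are intervals of the order $\alpha,\beta,\gamma,\delta$.
- If $\sigma<2$, every triple has sum less than $2$, and $X$ is never tight. So $\alpha\beta\gamma$, $\beta\gamma\delta$ and $\beta\gamma$ are not differences. All differences are intervals of the order $\beta,\alpha,\delta,\gamma$.
- If $\sigma=2$, every triple has sum in $[1,2]$, so no triple is a difference. All differences are among $\alpha\beta,\beta\gamma,\gamma\delta,\delta\alpha,X$.

In each case, any $I\subseteq X$ can be signed so that its signed sum on every difference is in $\{0,\pm1\}$. In the first two cases, alternate the signs along the given order. In the third, alternate them along the cyclic order $\alpha,\beta,\gamma,\delta$, starting just after an element outside $I$ if there is one.

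Let $S_k^0$ be the least tight set of $\mathcal C_k$, and make the unimodular substitution $\tau'_k=\tau_k-x(S^0_k)$. The tight rows become $x(S\setminus S_k^0)-\tau'_k$, together with unit rows. Given a set of columns, sign its $x$-columns as above. For fixed $k$, the signed sums on the sets $S\setminus S_k^0$ include $0$ and differ pairwise by at most one. So the column $\tau'_k$, if present, can be signed to keep all row sums in $\{0,\pm1\}$.

By Ghouila-Houri's criterion [13], a matrix in which every set of columns has such a signing is totally unimodular. The basis matrix consists of tight rows, so its determinant is $\pm1$. □

### 4.4 The case of any number of links

**Definition 4.4.** A *link* is a block with two distinguished edges $p,q$, its *ports*, of one of two kinds:

- a *plain* link, in which all the other edges are in the same stage;
- a zigzag with path $p,e,q$, in which $e$ is in one stage and all of $H$ is in the other.

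A *string* is obtained from a sequence of links by taking 2-sums along the port $q$ of each link and the port $p$ of the next. Each of the two remaining *free* ports may be in either stage.

**Lemma 4.5.** *The value function of a string at either free port is supermodular.*

*Proof.* We use induction on the number of links. By symmetry, consider the port $q$ of the last link $N$. Let $\varphi(U)$ be the best contribution of the preceding links when the basis of $N$ uses $p$ exactly in the scenarios of $U$. This function is supermodular by induction, since complementing the argument preserves supermodularity. If $N$ is the only link, let $\varphi$ be the contribution of $p$ itself. It is then modular, or finite only at $\emptyset$ and $\Omega$, so it is again supermodular.

Let $\psi(J)$ be the best value when $q$ is used exactly *outside* $J$. We show that $\psi$ is supermodular.

*Case 1: $N$ is plain with second stage edges, or a zigzag with $E(H)\subseteq Y$.* Call $p$, $q$ and, if present, $e$ the special edges. Let $m_k(I)$ be the best weight of the other edges of $N$ in scenario $k$, over bases whose set of special edges is $I$. By (F3),

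$$m_k(I+j)+m_k(I')\le m_k(I)+m_k(I'+j)\qquad(I'\subseteq I,\ j\notin I). \tag{9}$$

Take optimal policies for $J$ and $J'$, which use $p$ on $U$ and $U'$ respectively.

If they agree on $e$, or if $N$ is plain, replace $(U,J)$ and $(U',J')$ by $(U\cup U',J\cup J')$ and $(U\cap U',J\cap J')$. In a given scenario, the unordered pair of special sets changes only when one set contains both ports and the other contains neither. Then (9) shows that the total weight does not decrease.

Otherwise, say that only the first policy uses $e$. Take $(U\cap U',J\cup J')$ with $e$, and $(U\cup U',J\cap J')$ without $e$. Let $I\ni e$ and $I'\not\ni e$ be the original special sets in a scenario. If $I-e\subseteq I'$, nothing changes. If $I'\subseteq I-e$, apply (9) with $j=e$. In the remaining cases, $(I,I')$ is $(pe,q)$ or $(eq,p)$ and becomes $(e,pq)$, so Lemma 2.3 applies.

In both situations, adding the supermodular inequality for $\varphi$ gives the one for $\psi$.

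For the next two cases, note that increasing the values at $\emptyset$ and $\Omega$ preserves supermodularity. It thus suffices to find a supermodular lower bound for $\psi$ that is exact when $J\ne\emptyset,\Omega$.

*Case 2: $N$ is plain with first stage edges.* The set $F$ of chosen non-port edges is common to all scenarios, and hence so is the number of ports used. If $J\ne\emptyset,\Omega$, that number is one, $U=J$, and both $F+p$ and $F+q$ are bases. The bound is $\varphi(J)$ plus the best weight of such an $F$.

*Case 3: $N$ is a zigzag with $E(H)\subseteq X$.* Put $\omega(U)=\sum_{k\in U}w^k_e$ and $\varphi'=\varphi-\omega$. If $J\ne\emptyset,\Omega$, then $q$ is neither a loop nor a bridge after contracting the chosen forest of $H$. This leaves four types.

- For $2|013$ and $0|2|13$, the set $U$ is $\emptyset$ and $\Omega$ respectively, and $e$ is used on $J$.
- For $02|13$, we may take any $U\subseteq J$, and $e$ is used on $J\setminus U$.
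- For $03|1|2$, we may take any $U\supseteq J$, and $e$ is used on $J\cup(\Omega\setminus U)$.

For suitable constants $a_i\in\mathbb Z\cup\{-\infty\}$, the bound is therefore

$$\omega(J)+\max\Big(a_0,\ \ a_1+\max_{U\subseteq J}\varphi'(U),\ \ a_2+\max_{U\supseteq J}\varphi'(U)\Big).$$

The three functions in the maximum are supermodular. They are respectively constant, nondecreasing and nonincreasing. Their maximum is supermodular by a familiar argument (compare [11]). If the same function attains it at $J$ and $J'$, use its supermodularity. Otherwise, one of the two functions is nondecreasing and the other is nonincreasing, and we evaluate them at $J\cup J'$ and $J\cap J'$ respectively. □

**Theorem 4.6.** *Every string is splittable.*

*Proof.* Appending a two-edge cycle as a link does not change the graph. We may thus assume that free ports in $X$ occur only in two-edge links. By Lemmas 3.6 and 4.5 and induction, it suffices to treat a two-edge link, and a link with both ports in $Y$. Such a link has $|Y|\le2$, or has $|X|\le1$, or is a zigzag with $Y=\{p,e,q\}$. Theorems 4.1 and 4.2 apply. □

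## 5 Structure of clean graphs

Every statement of this section remains true with $X$ and $Y$ exchanged. An edge of a 3-connected graph is *contractible* if its contraction, followed by the removal of parallel edges, leaves a 3-connected graph. When removing parallel edges, we keep an edge of $Y$ if there is one. We use the following facts [12, 16].

**(G1)** In a 2-connected graph, any two edges lie on a cycle, and any three vertices are the vertices of a triangle in some minor. If there are at least four vertices, each edge can be deleted or contracted so as to preserve 2-connectivity.

**(G2)** (Tutte's wheel theorem.) A 3-connected graph that is not a wheel has an edge $g$ such that $G-g$ or $G/g$ is simple and 3-connected.

**(G3)** (Bixby's lemma [2], for graphs.) Let $g$ be a noncontractible edge of a 3-connected graph with at least five vertices. Then its ends lie in a three-vertex cut, and $G-g$ is a subdivision of a 3-connected graph.

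We denote the last graph by $G\ominus g$. To form it, delete $g$, and at each end of $g$ of degree three contract one of the two other edges, taking an edge of $X$ whenever possible. This merges that end into one of its neighbours.

### 5.1 The case of three edges in one stage

**Lemma 5.1.** *Let $G$ be clean and 3-connected, with $|Y|=3$. Then $G$ is a zigzag with $Y=\{p,e,q\}$. Moreover, it has a $K_4$ minor on $0,1,2,3$ formed by $Y$ and edges $02,03,13$ of $X$.*

*Proof.* We first show that $Y$ is a path. Take a counterexample with the fewest edges.

If $Y$ is a triangle, contracting a component of $G-V(Y)$ gives $O_1$. If $Y$ is a claw with centre $v$, applying (G1) to $G-v$ gives $O_2$.

Suppose that $Y$ is a matching. By minimality, no edge $g\in X$ is contractible, and $Y$ is a path in $G\ominus g$. This requires two identifications within $V(Y)$, so both ends of $g$ lie in $V(Y)$ and have degree three. Hence $G$ is cubic on six vertices, so it is $K_{3,3}$ or the prism. All edges of $K_{3,3}$ are contractible. So are the three edges joining the triangles of the prism, which must therefore form $Y$. Contracting one triangle gives $O_2$.

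There remains $Y=\{ab,bc,df\}$, on five distinct vertices. Suppose that $h\notin V(Y)$, and let $hv$ be an edge. By minimality it is not contractible, and forming $G\ominus hv$ either contracts an edge of $Y$ or identifies two vertices of $V(Y)$. In either case, $v$ lies in $V(Y)$, has degree three, and has $h$ as its only neighbour outside $V(Y)$. Vertices outside $V(Y)$ thus have disjoint neighbourhoods in $V(Y)$, each of size at least three. So $h$ is unique and $|V|=6$.

A cut $\{h,v,z\}$ leaves three vertices, one of which is isolated and hence adjacent to both $h$ and $v$. So each neighbour of $h$ is adjacent to another. In the 2-connected graph $G-h$, the neighbours of $h$ have degree two and the other vertices have degree at least three.

- If $h$ has five neighbours, $G-h$ is a cycle containing $Y$, and we obtain $O_1$.
- If it has four, $G-h$ has exactly one vertex of degree at least three, contrary to 2-connectivity.
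- If it has three, they contain a path $v_1v_2v_3$. The two other vertices of $G-h$ must then both be adjacent to $v_1$, which makes its degree too large.

Hence $|V|=5$, and the non-edges of $G$ form a matching. If $bf$ is a non-edge, the paths $baf$, $bcf$, $bdf$ form $O_4$. The same argument applies to $bd$. So both are edges. Up to exchanging $d$ and $f$, both $cd$ and $af$ are edges. Also, one of $ac,ad$ is an edge. Contracting $cd$ and $af$ gives $O_3$.

Thus $Y$ is a path $0,1,2,3$. Suppose that there are disjoint $X$-paths $P$ from $0$ to $3$ and $Q$ from $1$ to $2$. The connected graphs $G-2-p$ and $G-1-q$ contain $X$-paths from $1$ to $P$ and from $2$ to $P$, respectively. After contracting $P$, the set $Y$ is a triangle, and any two of its vertices are joined by an $X$-path avoiding the third. If these three paths are internally disjoint, we get $O_3$. Otherwise, contracting the interiors of two that meet gives $O_1$. So $P$ and $Q$ do not exist.

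A cycle through $p$ and $q$ in $G-e$ must therefore contain disjoint $X$-paths $P_{02}$ from $0$ to $2$ and $P_{13}$ from $1$ to $3$. The connected graph $G-\{1,2\}$ contains a path from $P_{02}-2$ to $P_{13}-1$. This shows that $G-Y$ is connected. Contracting $P_{02}-2$ and $P_{13}-1$ gives the stated minor. □

### 5.2 The case of at least four edges in each stage

**Lemma 5.2.** *Let $G$ be clean and 3-connected, with $|V|\ge5$ and $|Y|=4$.*

*(a) $Y$ contains no cycle and no claw.*

*(b) $Y$ is not the disjoint union of a three-edge path and an edge.*

*(c) If $Y$ is a path, then $G=W^*$.*

*Proof.* (a) If $Y$ is a four-cycle, a component of $G-V(Y)$ has three neighbours on it, which gives $O_1$.

Suppose that $Y$ contains a triangle $abc$. No component of $G-\{a,b,c\}$ is joined to all three vertices by edges of $X$, as this would give $O_1$. It follows, up to symmetry, that the fourth edge of $Y$ is $ch$ and that $c$ has degree three. A component of $G-\{a,b,c,h\}$ is then adjacent to $a,b,h$. Contracting it and $ch$ gives $O_1$.

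Suppose that $Y$ contains a claw with centre $v$. The fourth edge does not join two leaves. Delete it if it meets $v$. Otherwise, delete or contract it so that $G-v$ stays 2-connected. The leaves remain distinct, and (G1) gives $O_2$.

(b) Let the path be $0,1,2,3$, with edges $p,e,q$, and let $uv$ be the other edge. By Lemma 5.1, none of $p,e,q$ is contractible, and the matching $\{p,q,uv\}$ becomes a path in $G\ominus e$. So $1$ and $2$ have degree three, and their neighbours $s$ and $t$ along $X$ lie in $V(Y)$.

If $s=3$, a cut $\{0,1,z\}$ would have to separate the two other neighbours of $1$, which are adjacent. Thus $s\ne3$, and similarly $t\ne0$. Since the matching becomes a path, $\{s,t\}=\{u,v\}$.

Take a cut $\{1,2,z\}$. Each component left by it contains a neighbour of $1$ and a neighbour of $2$. So there are exactly two components, one containing $u,v$ and the other containing $0,3$. Contract the first, and contract the second together with $z$. This gives $O_1$.

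(c) Let $Y$ be the path $0,1,2,3,4$. We use the symmetry $i\mapsto4-i$, and write $P_{ij}$ for an $X$-path from $i$ to $j$. Take a cycle $Z$ through $01$ and $34$ in $G-2$. The graph $G-\{1,3\}$ is connected, and all its edges are in $X$. A *spoke* is a path in this graph from $2$ to $Z$, with only its last vertex on $Z$. Let $z$ be the end of a spoke.

Suppose that $Z$ consists of $01$, $34$, $P_{04}$ and $P_{13}$. If $z$ is inside $P_{13}$, it is the centre of a subdivided $X$-claw to $1,2,3$. The rest of $Z$ contracts to an edge $13$ of $Y$, giving $O_1$. If $z$ is on $P_{04}$, assume $z\ne0$ by symmetry. The three paths from $1$ to $z$ through $0$, through $2$ and through $3$ then give $O_4$.

So $Z$ consists of $01$, $34$, $P_{03}$ and $P_{14}$. If $z$ is inside $P_{03}$, contracting $01$ and $P_{14}$ gives $O_1$, and the case of $P_{14}$ is symmetric. Every spoke therefore ends at $0$ or $4$. Assume that there is a spoke $P_{02}$.

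**(A)** *No $X$-path avoiding $2$ and $3$ joins $0$ to $1$ or $4$.* Otherwise, such a path connects $(P_{02}\cup P_{03})-\{2,3\}$ to $P_{14}$. Contracting these two subgraphs gives $O_1$, with triangle $12,23,34$.

By (A), a path from $4$ to $0$ in $G-\{1,3\}$ reaches $2$ before any other vertex of $P_{02}\cup P_{03}$. It thus contains a spoke ending on $P_{14}$, which must be a spoke $P_{24}$. By symmetry we obtain:

**(B)** *No $X$-path avoiding $1$ and $2$ joins $4$ to $3$ or $0$.*

**(C)** *No $X$-path avoiding $2$ joins $1$ to $3$.* By (A) and (B), the interior of such a path would avoid $P_{02},P_{03},P_{14},P_{24}$. Contracting $P_{02}$ and $P_{14}$ would give $O_3$.

A component of $G-V(Y)$ has at least three neighbours. By (A), (B) and (C), they are $\{0,2,3\}$ or, symmetrically, $\{1,2,4\}$. In the first case the component avoids $P_{14}$, and contracting it, $01$ and $P_{14}$ gives $O_1$. So $|V|=5$. The four paths are edges, while $04$ and $13$ are not edges. Hence $G=W^*$. □

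**Theorem 5.3.** *A clean 3-connected graph with $|X|,|Y|\ge4$ is $W^*$. Changing the stage of one edge of $W^*$ gives a graph that is not clean.*

*Proof.* For the second statement, by symmetry it suffices to move $23$ or $34$ to $X$. In the first case, $Y$ is no longer a path. In the second, there are disjoint $X$-paths $0,3$ and $1,4,2$. By Lemma 5.1, neither graph is clean.

For the first statement, take a counterexample $G$ with the fewest edges. Suppose that it is not a wheel, and let $G'$ be the graph $G-g$ or $G/g$ given by (G2).

If a stage of $G'$, say $Y-g$, has three edges, it is a path by Lemma 5.1. Then, in $G$, the set $Y$ is either connected or the disjoint union of that path and $g$. Lemma 5.2 gives $G=W^*$, a contradiction.

Otherwise $G'=W^*$ by minimality, and we may assume $g\in X$. By Lemma 5.2(c), $Y$ is not a path in $G$. So $G'=G/g$. The contracted vertex has degree at least four, so it is $2$, and the edges $12$ and $23$ meet different ends of $g$. The three paths from $1$ to $3$ through $0$, through $4$ and through $g$ give $O_4$.

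Thus $G$ is a wheel with $n\ge4$ spokes. For $n=4$, parts (a) and (c) of Lemma 5.2 give $G=W^*$. So $n\ge5$.

List the spokes and rim edges alternately around the wheel, and record their stages as a cyclic word. The word of $W^*$ is $XXYYXXYY$. Removing two consecutive letters gives the word of a wheel minor. We can do so while keeping four letters of each kind: remove a mixed pair if both kinds occur at least five times, and a pair of the majority kind otherwise. By minimality, $n=5$ and the shorter word is that of $W^*$.

The word of $G$ is therefore $s\,a\,b\,t\,\bar s\,\bar t\,s\,t\,\bar s\,\bar t$, where $ab$ is the removed pair and a bar exchanges $X$ and $Y$. Removing $sa$ or $bt$ instead, and using the second statement, shows that $b=s$ and $a=t$. Now removing the last pair $st$ gives $s\,t\,s\,t\,\bar s\,\bar t\,\bar s\,\bar t$. This word has four letters of each kind and is not that of $W^*$, contrary to minimality. □

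### 5.3 The case of an arbitrary block

We use Tutte's decomposition [12, 16]. A block $G$ with at least three edges is obtained by 2-sums from a tree of *pieces*. Each piece is a 3-connected graph, a cycle, or a bundle of parallel edges, and has at least three edges. No two cycles and no two bundles are adjacent in the tree.

The edges along which the sums are taken are *virtual*. A virtual edge $g=uv$ of a piece stands for a subgraph $G_g$ of $G$, with at least two edges, that meets the rest of $G$ in $u$ and $v$. Call $G$ *reduced* if every $G_g$ contains edges of both stages.

**Theorem 5.4.** *Let $G\ne W^*$ be a clean reduced block with at least three edges. Every piece has at most two virtual edges, and every 3-connected piece is a link whose ports include its virtual edges. Consequently, $G$ has the same cycle matroid, with the same stages, as a string.*

*Proof.* We first list three ways to shrink $G_g$ while keeping $u$ and $v$ distinct.

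(i) It can be shrunk to a single edge $uv$ of either stage, since each of its edges lies on a path from $u$ to $v$.

(ii) If the adjacent piece is not a bundle, it can be shrunk to a two-edge path with one edge of each stage. Indeed, $G_g-\{u,v\}$ is connected and meets every edge of $G_g$, so some inner vertex meets both stages. An $st$-numbering of $G_g+g$ [9] orients $G_g$ acyclically, with $u$ as its only source and $v$ as its only sink. At that inner vertex, some entering edge and some leaving edge have different stages. They extend to a directed path from $u$ to $v$.

(iii) If the adjacent piece is not a cycle, it can be shrunk to two parallel edges, one of each stage. Indeed, $G_g$ is then a block, so it has a cycle meeting both stages. Contract two disjoint paths from $\{u,v\}$ to this cycle. We can then keep one edge on each of its two arcs, of different stages.

By (ii), a bundle with three virtual edges gives $O_4$. By (iii), a cycle with three virtual edges gives $O_3$.

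Let $N$ be a 3-connected piece. By (i), every assignment of stages to its virtual edges makes it clean. No assignment gives $W^*$: by Theorem 5.3, $N$ would then have no virtual edge, and $G$ would be $W^*$. So under every assignment, some stage has at most three edges.

If a stage has exactly three, it is the path $p,e,q$ of a zigzag, by Lemma 5.1. **Its middle edge $e$ is not virtual.** Otherwise, take the $K_4$ minor of Lemma 5.1. If (ii) applies to $e$, deleting $03$ gives $O_4$. If (iii) applies, contracting $03$ gives $O_3$.

By symmetry, assume that $N$ has at least as many nonvirtual edges in $X$ as in $Y$. Let $I$ consist of its virtual edges and its edges in $Y$. If $|I|\le2$, then $N$ is a plain link with ports containing $I$. If $|I|=3$, assign all of $I$ to $Y$. The preceding paragraph shows that $N$ is a zigzag link whose ports include the virtual edges.

Suppose that $|I|\ge4$. If $N$ has at least eight edges, some assignment gives each stage at least four edges, which is impossible. Otherwise $N=K_4$, and each stage has at most two nonvirtual edges. Assign three edges to each stage. Both stages are paths, and each has a virtual end edge. Exchange the stages of these two edges. Then $Y$ has one edge in each perfect matching of $K_4$, so it is a triangle or a claw. This is a contradiction.

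Finally, the tree of pieces is a path. In each cycle or bundle, choose two ports that include its virtual edges. Its cycle matroid is that of a string of three-edge cycles or three-edge bundles, and these are plain links. □

## 6 More than two scenarios

**Lemma 6.1.** *If $O$ is an obstruction and $K\ge3$, then $P_K(O)$ is not integral.*

*Proof.* Write $X=\{a_1,a_2,a_3\}$. For $\{i,j,l\}=\{1,2,3\}$, let $T_l\subseteq Y$ consist of:

- in $O_1$, the edge that forms a triangle with $a_i,a_j$;
- in $O_2$, the two edges that form a triangle with $a_l$;
- in $O_3$, the edge parallel to $a_l$;
- in $O_4$, the two edges on the paths containing $a_i$ and $a_j$.

Put $t=|T_l|$. Let $\kappa=1$ for $O_2,O_3$, and $\kappa=0$ for $O_1,O_4$. For every forest $A\subseteq X$, the largest number of edges of $T_l$ that can be added to $A$ without creating a cycle is

$$t-\mathbf 1[a_i,a_j\in A]-\kappa\,\mathbf 1[a_l\in A].$$

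Take $c=(1+\kappa)\mathbf 1$, $w^l=\chi_{T_l}$ for $l\le3$, and $w^l=0$ for $l>3$. The best integer solution with first stage $A$ has value

$$3t+|A|-\binom{|A|}2\le3t+1.$$

In scenario $l\le3$, take the average of two best forests, with first stage parts $\{a_i\}$ and $\{a_j,a_l\}$. In the other scenarios put $z^l=0$. All scenarios agree on $x=(\frac12,\frac12,\frac12)$, so this is a point of $P_K(O)$. Its value is

$$\tfrac32(1+\kappa)+3\big(t-\tfrac\kappa2\big)=3t+\tfrac32.\qquad\square$$

*Proof of Theorem 1.1.* Condition 1 implies condition 2, since the right sides of (2) are integers.

Deleting an edge corresponds to the face of $P_K(G)$ on which all its variables are $0$. Contracting an edge that is not a loop corresponds to the face on which they are all $1$. Integrality therefore passes to minors, and Lemma 6.1 shows that condition 2 implies condition 3.

Let $G$ be clean. We prove that it is splittable by induction on $|E|$. Splits can be chosen separately on the components of the cycle matroid, so assume that $G$ is a block. If $|E|\le2$, Theorem 4.1 applies. If $G$ is not reduced, replace a subgraph $G_g$ lying in one stage by a single edge of that stage. The result is a smaller clean graph, and Lemma 3.5 applies. If $G$ is reduced, Theorem 5.4 shows that it is $W^*$ or has the cycle matroid of a string, so Theorem 4.3 or 4.6 applies. By Lemma 3.2, the system (2) is TDI. □

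*Proof of Corollary 1.2.* By Theorem 1.1 and Lemma 3.2, a graph is clean exactly when it is splittable. Treat each block separately, accepting those with at most two edges. Compute its Tutte decomposition, and replace subgraphs $G_g$ lying in one stage by single edges until it is reduced. Each replacement gives a minor, so by Lemma 3.5 it does not change the answer.

Accept the reduced block if it is $W^*$ or if its pieces satisfy the conclusion of Theorem 5.4. This test is necessary by that theorem, and sufficient by Theorems 4.3 and 4.6. Each piece has polynomially many choices of ports and middle edge. The zigzag condition is a two disjoint paths problem, which is polynomially solvable [15].

For optimization, separation over (2) amounts to $K$ separations over the forest polytope. An optimal vertex of $P_K(G)$ can thus be found in polynomial time [14], and it is integral when $G$ is clean. □

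## 7 Conclusion

With two scenarios, the two stage forest system is always TDI. With three or more, it is TDI exactly when the four obstructions are absent, and every failure can be traced to a half-integral point on a six-edge minor. This answers the question of [10] for every graph, every partition into stages and every number of scenarios.

The arguments of Section 3 apply to all matroids, whereas the forest identities and the structure theorem use graphs. We leave open whether the same four obstructions suffice for regular or binary matroids.
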